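# On the sensing capacity of active sensor networks for discrete signals at small distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fixed SNR model, each of $m$ sensors observes a unit-norm projection of an $n$-dimensional i.i.d. signal in Gaussian noise. We study active networks, in which each projection may depend on the earlier observations.

For Bernoulli($\alpha$) signals we determine, within an absolute constant factor, the least SNR that supports a ratio $C=n/m$. The result holds for every $\alpha\le 1/2$ and every $C$, provided the Hamming distortion is at most $\alpha\,(1+h(\alpha)/\alpha+Ch(\alpha))^{-2}$, where $h$ is the binary entropy. The answer changes form at two sensors per target. With at most one sensor per target, its exponential term is smaller by a factor of order $n/m$ than any fixed sensing matrix allows.

The gain does not require sparsity. For every finite-alphabet source of entropy $H>0$, at large SNR and Hamming distortion between $e^{-\sqrt{SNR}}$ and $(\ln SNR)^{-2}$, the active sensing capacity is $(\ln SNR+\ln\ln SNR)/2H+O(1)$. Fixed matrices attain at most $(\ln SNR)/2H+O(1)$.

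## I. Introduction

Sensing capacity is the largest number of signal dimensions per sensor that a network can reconstruct within a prescribed distortion [2]. Aeron, Zhao and Saligrama [1] studied it for the model

$$\mathbf Y=\sqrt{SNR}\,\mathbf G\mathbf X+\mathbf N,$$

in which every row of $\mathbf G$ has unit norm. For an i.i.d. source with variance $v$ and rate distortion function $R_X$, their converse argument gives

$$\frac nm\le\frac{\frac12\ln(1+v\,SNR)}{R_X(d_0)}\tag{1}$$

for every $\mathbf G$ chosen independently of $\mathbf X$. Such passive networks have since been studied in detail [3]–[5].

The term $v\,SNR$ says that a sensor collects as much energy as one coordinate carries. The whole network therefore collects a fraction $m/n$ of the energy of the field. This is a form of the $n/m$ loss known as noise folding [6].

The unit-norm constraint is motivated in [1] by sensors that spread a fixed power over several directions, but the beams there are chosen in advance. We ask what the capacity becomes when each beam is steered using earlier observations. Existing adaptive methods gain by focusing on the support of a sparse signal [8]–[11], and they use many sensors per target. They leave open both the overloaded regime and dense signals, where there is no small support to focus on.

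For Bernoulli signals at small distortion, we answer the question at every sparsity and every ratio, up to a constant factor in SNR. With at most one sensor per target, the effect of steering on (1) is to replace

$$v\,SNR\quad\text{by}\quad\frac nm\,v\,SNR.$$

An active network can thus collect a constant fraction of the energy of the entire field. At high SNR and small distortion the same holds for every finite alphabet, with constants that depend on the source.

For dense signals the construction uses the low digits of the observations to narrow a group of coordinates down to two distant candidates. A beam along their difference then adds the group coherently. Such beams fill the leading digits of later observations at little cost in power.

The paper is organized as follows.

1. Section II defines the model and states the results.
2. Section III proves three bounds that apply to every active network.
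3. Section IV turns noiseless linear queries into noisy sensors, and constructs the coherent beams.
4. Sections V and VI prove the upper and lower bounds to sensing capacity.
5. Section VII compares the results with earlier work and states what remains open.

## II. Problem Set-up

**Fixed SNR model with active sensors.** Write $s=SNR$. The signal $\mathbf X\in\mathcal X^n$ has i.i.d. coordinates. Sensor $t=1,\dots,m$ observes

$$Y_t=\sqrt s\,\langle\mathbf g_t,\mathbf X\rangle+N_t,\qquad\|\mathbf g_t\|_2=1,$$

where the $N_t$ are independent standard Gaussians and $\mathbf g_t$ is a function of $Y_1,\dots,Y_{t-1}$.

Shorter rows can be simulated by rescaling and adding noise. Randomization does not help, since some value of the random seed performs at least as well as the average.

Call $(C,d_0)$ *achievable at $s$* if some finite network with $n/m\ge C$ has expected distortion per coordinate below $d_0$. Let $C(d_0)$ be the supremum of achievable $C$, and let $s^*(C,d_0)$ be the infimum of the corresponding $s$.

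Running independent copies makes the probability of excess distortion vanish, which is the criterion of [1]. Conversely, for bounded distortion, that criterion gives expected distortion at most $d_0+o(1)$. Taking copies and adding unused sensors brings $n/m$ arbitrarily close to $C$, so in converses we write $n/m=C$.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

**Signal sparsity.** For the Bernoulli($\alpha$) source with $0<\alpha\le1/2$, put

$$k=\alpha n,\qquad\kappa=\alpha C,\qquad L=\frac{h(\alpha)}\alpha,\qquad I=Ch(\alpha)=\kappa L.$$

Thus $\kappa$ is the number of targets per sensor, $L$ is the entropy per target, and $I$ is the entropy per sensor. We have $\ln(1/\alpha)\le L\le\ln(e/\alpha)$ and $L\ge2\ln2$.

**Theorem II.1.** *Consider the Bernoulli($\alpha$) source with Hamming distortion. For all $0<\alpha\le1/2$, $C>0$ and $0<\epsilon\le(1+L+I)^{-2}$,*

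$$s^*(C,\epsilon\alpha)\asymp C\ln\frac1\epsilon+\Psi,\qquad\Psi=\frac C{1+\kappa}\int_0^Le^{(2\kappa-1)x}\,dx.\tag{2}$$

The term $\Psi$ has three regimes. In the first and last rows, the constants depend on the distance of $\kappa$ from $1/2$.

| Targets per sensor | Order of $\Psi$ |
|---|---|
| $\kappa<1/2$ | $C$ |
| $\kappa=1/2$ | $C\ln(1/\alpha)$ |
| $\kappa>1/2$ | $e^{2I}/(\alpha C)$ |

In particular, $\Psi\asymp e^{2I}/\kappa$ uniformly for $\kappa\ge1$.

**Theorem II.2.** *Fix a source on a finite subset of $\mathbb R$ with entropy $H>0$, and use Hamming distortion. As $s\to\infty$, uniformly for $e^{-\sqrt s}\le d_0\le(\ln s)^{-2}$,*

$$C(d_0)=\frac{\ln s+\ln\ln s}{2H}+O(1).$$

*Passive networks attain at most $(\ln s)/2H+O(1)$. The constants depend only on the source.*

## III. Bounds to the performance of active networks: lower bounds

The first bound needs no independence between coordinates.

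**Lemma III.1.** *If $\operatorname{tr}\operatorname{Cov}(\mathbf X)\le nv$, then every active network satisfies*

$$I(\mathbf X;\mathbf Y)\le m\operatorname{arsinh}\left(\tfrac12\sqrt{s\,v\,n/m}\right).$$

*Hence, for an i.i.d. source of variance $v$, achievability of $(C,d_0)$ requires*

$$s\ge\frac{4\sinh^2\big(CR_X(d_0)\big)}{Cv}.\tag{3}$$

*Proof.* Let $\lambda_t=\operatorname{Var}(\langle\mathbf g_t,\mathbf X\rangle\mid Y^{t-1})$ and $\iota_t=\frac12\ln(1+s\lambda_t)$. The Gaussian entropy bound gives $I(\mathbf X;\mathbf Y)\le\sum_t\mathbf E\iota_t$.

Let $\Delta_t=\mathbf E[\mathbf X\mid Y^t]-\mathbf E[\mathbf X\mid Y^{t-1}]$. Given the past, the linear estimate of $\langle\mathbf g_t,\mathbf X\rangle$ from $Y_t$ has error $\lambda_t/(1+s\lambda_t)$. Since $\|\mathbf g_t\|=1$,

$$\mathbf E\big[\|\Delta_t\|^2\mid Y^{t-1}\big]\ge\mathbf E\big[\langle\mathbf g_t,\Delta_t\rangle^2\mid Y^{t-1}\big]\ge\lambda_t-\frac{\lambda_t}{1+s\lambda_t}=\frac4s\sinh^2\iota_t.$$

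The $\Delta_t$ are martingale increments, so $\sum_t\mathbf E\|\Delta_t\|^2\le nv$. Convexity of $\sinh^2$ proves the first claim. The second follows from $I(\mathbf X;\mathbf Y)\ge nR_X(d_0)$. ∎

### A. Tighter bounds for Bernoulli signals

Suppose the expected number of errors is at most $\epsilon k$. Let $\mathcal E_i=s\sum_tg_{ti}^2$ be the energy directed at coordinate $i$, so that $\sum_i\mathcal E_i=ms$.

**Lemma III.2.** *If $\epsilon<1/2$, then $s\ge C(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon$.*

*Proof.* Fix all coordinates except $i$. By the chain rule, the divergence of the law of $\mathbf Y$ under $X_i=0$ from its law under $X_i=1$ is half the mean of $\mathcal E_i$ under $X_i=0$. Averaged over $i$ and the other coordinates, this is at most $ms/(2(1-\alpha)n)\le s/C$.

The average miss probability and the average false alarm probability are both at most $\epsilon$. By data processing and convexity, the average divergence is at least that of Bernoulli($1-\epsilon$) from Bernoulli($\epsilon$). ∎

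Near two sensors per target, these two lemmas together still miss a factor that can grow without bound. The next lemma shows that energy must be spent at every intermediate scale. For $\theta>0$ define

$$M(\theta)=\sum_i\mathbf E\min\{1,\mathcal E_i/\theta\}^{3/2}.$$

This is a smoothed count of the coordinates that receive energy $\theta$. Direct integration gives

$$\int_0^\infty M(\theta)\,d\theta=3ms.\tag{4}$$

**Lemma III.3.** *Suppose $\epsilon\le(1+L)^{-2}$. For every $\theta>0$, the number $p=\min\{1,k/M(\theta)\}$ satisfies*

$$\ln\frac p\alpha\le\frac{1+\ln(1+\kappa\theta)}{2\kappa}+6.$$

*Proof.* See Appendix A. ∎

### B. Comment on the proof technique

Lemma III.2 is the standard testing argument for adaptive sensing [7], [12]. Tracking the decrease of the posterior covariance, as in Lemma III.1, is familiar from stochastic localization [17]. Lemma III.3 charges coherent addition against the information gained about individual coordinates. In this respect it resembles the dependence balance bounds for channels with feedback [15], [16].

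## IV. Constructive upper bound to the probability of error

### A. From exact queries to noisy sensors

Let the source have a finite alphabet and entropy $H$. A *query scheme* acts on a block $X^b$ in stages $j=1,\dots,J$. At each stage it uses the earlier answers to choose a possibly empty family of vectors $\mathbf a$ with disjoint supports. It learns each $\langle\mathbf a,X^b\rangle$ exactly, at *cost* $\|\mathbf a\|^2$. We impose two requirements.

- On signals consistent with the earlier answers, any two values of a query are equal or differ by at least $1$.
- The answers from all stages determine $X^b$.

Fix a ratio $C$. Put $I=CH$, and let $\mu=b/C$ be the number of sensors available per block. Define three quantities for stage $j$:

- $\mu\nu_j$ is an upper bound on the root mean square (r.m.s.) number of queries;
- $\mu w_j$ is an upper bound on their r.m.s. total cost;
- $\mu\rho_j$ is the conditional entropy of $X^b$ after the stage.

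Thus $\rho_0=I$ and $\rho_J=0$. Positive gains $\gamma_j$ are *admissible* if

$$\sum_{i\ge j}\frac{\nu_i}{\gamma_i}\le e^{2\rho_j}\qquad(1\le j\le J).\tag{5}$$

It suffices to check (5) up to a constant, since all gains can be multiplied by that constant. Finally, let $V\ge2$ be an integer at least as large as each of

$$J,\qquad\mu,\qquad1/\mu,\qquad\sum_j\nu_j,\qquad\mu^{-1}\big(\mathbf E\ln^2P(X^b)\big)^{1/2}.$$

In particular $V\ge I$.

**Lemma IV.1.** *Given admissible gains and $0<\eta\le1/2$, there is an active network with $n\ge b$ and $n/m\ge C$ that recovers $\mathbf X$ exactly with probability at least $1-\eta$, at*

$$s\lesssim e^{2I}\sum_jw_j\gamma_j+\ln\frac V\eta\sum_jw_j.$$

*Proof.* See Appendix B. ∎

The network superposes different stages from different blocks and decodes them jointly. The constant is therefore paid once, however many stages there are. Condition (5) allows early stages to have very small gains, so the aim is to make the last queries cheap.

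### B. Coherent queries

We use Gallager's minimum distance theorem for codes with column weight $3$ and row weight $32$ [19, Ch. 2]. It gives $\delta\in(0,1)$ and $u_0$ with the following property. For every multiple $u\ge u_0$ of $32$, there are three partitions of $\{1,\dots,u\}$ into groups of $32$ such that any nonempty set meeting every group in an even number of points has at least $\delta u$ elements.

**Lemma IV.2.** *For such $u$, consider $u$ independent fair bits. There is a procedure with three stages of cost $u$ each, followed by at most $u$ single-bit queries, after which at most two strings remain. With probability at least $\delta/2$, exactly two equiprobable strings remain. They can then be distinguished by one query of cost at most $1/(\delta u)$.*

*Proof.* Ask for the integer sum over every group in the three partitions. There are at most $33^{3u/32}\le2^{u/2}$ outcomes. Hence at least half of all strings lie in outcome classes of size at least two. Strings in one class have the same parities, so they differ in at least $\delta u$ positions.

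Consider a class of size $z\ge3$. By averaging, some position separates at least $\delta\binom z2$ of its pairs. That position splits the class into two nonempty parts, each of size at least $\delta z/2$. Query it, and continue until at most two strings remain.

A class larger than $2/\delta$ cannot produce a singleton. So each string that starts in a class of size at least two passes through a first class of size between $2$ and $2/\delta$. Every such class has a descendant of size exactly two, found by following the larger part. At least a fraction $\delta$ of these strings therefore end in pairs.

For a final pair $\{x,x'\}$, use the query $(x-x')/\|x-x'\|^2$. Its two values differ by $1$, and its cost is at most $1/(\delta u)$. ∎

A *coin* is a pair of coordinates known to equal $(x,x')$ or $(x',x)$ with equal probability, where $|x-x'|\ge1$. The bit of a coin is an affine function of one coordinate, with coefficient at most $1$ in absolute value. A query on these bits is therefore a query on the signal at no greater cost.

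**Lemma IV.3.** *Suppose $1/2\le\mu\le1$. Suppose that after some stages the block is known except for independent coins, whose number is at least $D$ with probability at least $1/2$ and has r.m.s. at most $16D$. If $D$ exceeds an absolute constant, the scheme can be completed in $O(D)$ stages, with gains satisfying (5) on those stages and*

$$\sum(\nu_j+w_j)\lesssim D,\qquad\sum w_j\gamma_j\lesssim\frac1D.$$

*The sums run over the added stages.*

*Proof.* Let $l_0=\lfloor D^{1/3}\rfloor$. If there are at least $D$ coins, form disjoint bundles of sizes

$$u_l=32\left\lfloor\frac D{64l^2}\right\rfloor,\qquad1\le l\le l_0.$$

Their total size is at most $D$. For large $D$ we have $u_l\ge D/(4l^2)\ge u_0$.

Read all unbundled coins directly in one stage. Then apply Lemma IV.2 to the bundles in parallel, postponing the final queries. Call all of these stages *preparatory*. There are $O(D)$ of them, and $\sum(\nu_j+w_j)\lesssim D$ over them.

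Now ask the final queries, one bundle per stage, in the order $l=l_0,\dots,1$. For bundle $l$ we may take $\nu=2$ and $w=8l^2/(\delta D)$. Put $c_0=\delta\ln2/4$. By Lemma IV.2, we have $\rho\ge c_0(l-1)$ after bundle $l$, and $\rho\ge c_0l_0$ after every preparatory stage.

Give bundle $l$ the gain $e^{-2c_0l}$, and give each preparatory stage the gain $De^{-2c_0l_0}$. Summing a geometric series verifies (5) up to a constant. Finally,

$$\sum w_j\gamma_j\lesssim\frac1D\sum_{l\ge1}l^2e^{-2c_0l}+D^2e^{-2c_0l_0}\lesssim\frac1D.\qquad∎$$

Since $\rho_j$ is non-increasing, the added stages contribute at most $e^{2\rho_j}$ to the left side of (5) at any earlier stage $j$.

## V. Sensing Capacity: Upper bounds

### A. Bernoulli signals

We prove the lower bound on $s^*$ in (2). Since $\epsilon<1/5$, Lemma III.2 gives $s\gtrsim C\ln(1/\epsilon)\ge C$. It remains to show $s\gtrsim\Psi$.

**Case $\kappa\le1/4$.** Here $\Psi\le2C$.

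**Case $1/4\le\kappa\le1$.** Apply Lemma III.3 with $\theta=e^{2\kappa x}-1$. It gives $p\le\alpha e^{x+8}$. For $0<x<L-9$ this is less than $1$, so

$$M(\theta)=k/p\ge ne^{-x-8}.$$

Substituting into (4) yields

$$s\gtrsim C\int_0^{(L-9)_+}e^{(2\kappa-1)x}\,dx.$$

Because $|2\kappa-1|\le1$, the integral over $[0,L]$ is at most $9e^9$ plus $e^9$ times this integral. Together with $s\gtrsim C$, this gives $s\gtrsim\Psi$.

**Case $\kappa\ge1$.** We have $R_X(\epsilon\alpha)=h(\alpha)-h(\epsilon\alpha)$. Since $\kappa\le I\le\epsilon^{-1/2}$,

$$Ch(\epsilon\alpha)\le\epsilon I+\epsilon\kappa\ln\frac e\epsilon\le\sqrt\epsilon\left(2+\ln\frac1\epsilon\right)\le2.\tag{6}$$

If $I\ge3$, then (3) gives $s\ge4\sinh^2(I-2)/\kappa\gtrsim\Psi$. If $I<3$, then $\Psi\lesssim1\le C$. ∎

### B. General finite alphabets

Constants in this subsection depend on the source. For $d_0\le(\ln s)^{-2}$, Fano's inequality gives

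$$R_X(d_0)\ge H-h(d_0)-d_0\ln|\mathcal X|\ge H-o(1/\ln s).$$

Inequality (3) first gives $C=O(\ln s)$. Applying it again gives

$$2CH\le\ln(1+sCv)+O(1)\le\ln s+\ln\ln s+O(1).$$

For passive networks, (1) gives $2CH\le\ln s+O(1)$. These are the upper bounds in Theorem II.2. ∎

## VI. Sensing Capacity: Lower bounds

### A. Bernoulli signals

We prove the upper bound on $s^*$ in (2). First suppose $\kappa\ge1/8$. Put

$$\Lambda=\lfloor\log_2(1/\alpha)\rfloor\ge1,\qquad b=2^\Lambda\max\{1,\lfloor C/2^\Lambda\rfloor\}.$$

Then $\alpha b>1/2$, so the number of targets in a block has r.m.s. at most $2\alpha b$. Also $1/2\le\mu\le8$, with $\mu\le1$ when $\kappa\ge1$.

**Dyadic stages.** First ask for the sums over all dyadic intervals of length $2^\Lambda$. Then, for $\ell=\Lambda-1,\dots,0$, take each interval of length $2^{\ell+1}$ with nonzero sum and ask for the sum over its left half. We index these stages by the level $\ell$, which decreases with time. At every level we may take

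$$\nu_\ell=2\kappa,\qquad w_\ell=2\kappa\,2^\ell.$$

Let $u=2^\ell$ and $S\sim\operatorname{Bin}(u,\alpha)$. After level $\ell$, each interval of length $u$ is uniform given its sum. Hence $\rho_\ell=(C/u)\,\mathbf E\ln\binom uS$.

We have $\ln\binom uS\ge S\ln(u/S)$. Size biasing and Jensen's inequality give

$$\mathbf E[S\ln S]\le u\alpha\ln\big(1+(u-1)\alpha\big).$$

As $\alpha\le1/u$, it follows that

$$\rho_\ell\ge\kappa\ln\beta_\ell,\qquad\beta_\ell=\frac{4^\ell}{2^{\ell+1}-1}.$$

Here $\beta_0=1$, $\beta_{\ell+1}\ge\frac43\beta_\ell$ and $\beta_\ell\ge2^{\ell-1}$. Choose $\gamma_\ell=\kappa\beta_\ell^{-2\kappa}$. Since $\kappa\ge1/8$,

$$\sum_{\ell'\le\ell}\frac{\nu_{\ell'}}{\gamma_{\ell'}}\lesssim\beta_\ell^{2\kappa}\le e^{2\rho_\ell},$$

so (5) holds up to a constant. Moreover $\sum_\ell w_\ell\le4C$.

Let $\kappa_0$ be a sufficiently large absolute constant.

**Case $1/8\le\kappa\le\kappa_0$.** Use all the dyadic stages. Since $2^\Lambda\asymp e^L\asymp C$,

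$$e^{2I}\sum_\ell w_\ell\gamma_\ell\lesssim e^{2\kappa L}\sum_{\ell=0}^\Lambda2^{(1-2\kappa)\ell}\asymp e^L\int_0^Le^{(2\kappa-1)x}\,dx\asymp\Psi.$$

**Case $\kappa>\kappa_0$.** Stop after level $1$. The only unknown pairs are those with sum $1$, and they are independent coins. This is von Neumann's device [23].

Their number is binomial, with mean $b\alpha(1-\alpha)\ge\kappa/4$ and r.m.s. at most $2\kappa$. By Chebyshev's inequality, Lemma IV.3 applies with $D=\kappa/8$. The completed scheme satisfies (5) up to a constant, has $\sum w_j\lesssim C$, and has

$$\sum_jw_j\gamma_j\lesssim\frac1\kappa+\kappa^2\sum_{\ell\ge1}2^\ell(3/4)^{2\kappa\ell}\lesssim\frac1\kappa.$$

Again $e^{2I}\sum w_j\gamma_j\lesssim\Psi$.

**From block error to distortion.** In both cases $J=O(L+I)$ and $\sum\nu_j=O(I)$. The quantity $-\ln P(X^b)$ is an affine function of the number of targets with nonnegative coefficients, so its r.m.s. is at most $2\mu I$. We may therefore take $V=O(L+I)=O(\epsilon^{-1/2})$.

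Lemma IV.1 with $\eta=(\epsilon/8)^2$ gives a network with $s\lesssim\Psi+C\ln(1/\epsilon)$.

Replace its output by zero whenever the output has weight above $\tau=k/\sqrt\eta$. The signal weight $|\mathbf X|$ has r.m.s. at most $2k$. The expected number of errors is therefore at most

$$\mathbf E\big[(|\mathbf X|+\tau)\mathbf 1_{\rm failure}\big]+\mathbf E\big[|\mathbf X|\mathbf 1_{|\mathbf X|>\tau}\big]\le7k\sqrt\eta<\epsilon k.$$

**Case $\kappa<1/8$.** Let $r=\lceil1/(8\kappa)\rceil$, so that $1/8\le r\kappa\le1/4$. The construction for ratio $rC$ has $V=O(L)$ and needs SNR $O(rC\ln(1/\epsilon))$. Replace each sensor by $r$ identical sensors at $1/r$ times that SNR, and average their outputs. This gives ratio $C$ at SNR $O(C\ln(1/\epsilon))$.

This completes the proof of Theorem II.1. ∎

### B. General finite alphabets

Constants in this subsection depend on the source. Discard letters of probability zero. Rescale the alphabet so that distinct sums of two letters differ by at least $1$, which changes $s$ by a constant factor.

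Let $x_1<x_2$ be the two smallest letters. For large $C$, take $b=2\lfloor C/2\rfloor$.

In stage 1, split the block into pairs and ask for their sums. A pair with sum $x_1+x_2$ is a coin. In stage 2, ask for the first coordinate of each remaining pair.

The number of coins is binomial with mean of order $C$. Lemma IV.3 applies with $D$ equal to half that mean.

The first two stages have $\nu_j,w_j\le C$ and $\rho_j\ge\frac12D\ln2$. Give them gain $C2^{-D}$. Then (5) holds up to a constant, and

$$\sum_jw_j\lesssim C,\qquad\sum_jw_j\gamma_j\lesssim C^22^{-D}+\frac1D\lesssim\frac1C.$$

We may take $V=O(C)$. Lemma IV.1 with $\eta=d_0/2$ gives

$$s^*(C,d_0)\lesssim\frac{e^{2CH}}C+C\ln\frac C{d_0}.$$

Set $C=(\ln s+\ln\ln s)/2H-K$, with $K$ a sufficiently large constant. For $d_0\ge e^{-\sqrt s}$ and large $s$, the resulting bound is below $s$. This completes the proof of Theorem II.2. ∎

## VII. Comparison with existing bounds

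**Passive networks.** Under the assumptions of Theorem II.1, inequalities (1) and (6) show that every passive network needs

$$s\ge\frac{e^{2I-4}-1}\alpha.$$

For $\kappa\ge1$ and $I\ge3$, this exceeds $\Psi$ by a factor of order $C$. In the sparse limit the difference also appears in the leading order of the number of sensors, even at fixed relative distortion.

**Corollary VII.1.** *Fix $\tau>1$ and $0<\epsilon<1$, and let $s=\alpha^{-\tau}$. For Bernoulli($\alpha$) signals with Hamming distortion,*

$$\lim_{\alpha\to0}\alpha\,C(\epsilon\alpha)=\frac\tau{2(1-\epsilon)}.$$

*For passive networks the upper limit is at most $(\tau-1)/(2(1-\epsilon))$.*

*Proof.* We have $R_X(\epsilon\alpha)\sim(1-\epsilon)\alpha\ln(1/\alpha)$, so (3) and (1) give the two upper bounds.

For achievability, output zero on a fraction $\epsilon'<\epsilon$ of the field. Apply Theorem II.1 to the rest, with fixed $\kappa\in(1/2,\tau/2)$ and relative distortion $(1+L+I)^{-2}\to0$. This needs SNR $O_\kappa(\alpha^{-2\kappa})$. Let $\epsilon'\uparrow\epsilon$ and $\kappa\uparrow\tau/2$. ∎

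**Adaptive sparse recovery.** The converses of [7], [12] constrain the total sensing energy and correspond to the first term of (2). Compressive binary search and its extension to several targets [8], [9] have near-optimal energy, but use a logarithmic number of measurements per target. Our dyadic stages are that search.

The schemes of [10], [11] use $O(k\log\log(n/k))$ measurements for general approximately sparse real vectors. Our construction relies on a discrete alphabet and makes no claim about that problem.

Sharing measurements among many binary searches appears in noiseless coin weighing [18]. Geometrically spaced gains are standard in superposition coding [24].

**Dense signals.** Aksoylar and Saligrama [13] found no improvement from adaptivity in the order of the sample complexity at linear sparsity. Theorem II.2 agrees with this at leading order. It shows that the saving in SNR is nevertheless unbounded, even for fair bits.

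The closest analogue is the $\frac12\log\log K$ gain from feedback on the $K$-user Gaussian multiple access channel, found by Kramer [14] and shown optimal in [15]. That gain also comes from coherent addition. There, each user has a long message and repeatedly amplifies its own estimation error. Here a coordinate may hold a single bit, and the norm constraint limits the amplification.

**What remains open.** The constant in our construction is very large and has not been optimized. We do not know whether (3) is asymptotically exact, including its constant, for discrete sources. We also do not determine the capacity of a fixed discrete source at fixed positive distortion as $s\to\infty$. For the continuous mixture source of [1], we prove only the converse (3).

## VIII. Appendix

### A. Proof of Lemma III.3

Write $a_{ti}=\sqrt s\,g_{ti}$ and $\mathcal E_{ti}=\sum_{t'\le t}a_{t'i}^2$. Both are determined by $Y^{t-1}$.

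**An observer with side information.** The observer sees every measurement. Just before measurement $t$, it is told each not yet revealed $X_i$ with $\mathcal E_{ti}>\theta$. After the last measurement it is told the remaining coordinates. Values are revealed one at a time, in index order. The network itself is unchanged.

Let $q_i^*$ be the observer's posterior probability that $X_i=1$, just before $X_i$ is revealed. Then $\mathbf Eq_i^*=\alpha$.

Let $\mathcal I_t$ be the mutual information between $\mathbf X$ and $Y_t$ given the observer's prior knowledge, and put $\mathcal I=\sum_t\mathcal I_t$. The chain rule gives $nh(\alpha)=\mathcal I+\sum_i\mathbf Eh(q_i^*)$. Since $q\ln(1/q)\le h(q)\le q\ln(e/q)$,

$$\sum_i\mathbf E\Big[q_i^*\ln\frac{q_i^*}\alpha\Big]\le\mathcal I+k.\tag{7}$$

**One measurement.** Realize $Y_t$ as the endpoint of the process $u\langle\mathbf a_t,\mathbf X\rangle+B_u$, $0\le u\le1$, where $B$ is a Brownian motion. The endpoint is sufficient for $\mathbf X$. Under the observer's posterior at time $u$, define

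$$q_i=\Pr(X_i=1),\qquad c_i=\operatorname{Cov}(X_i,\langle\mathbf a_t,\mathbf X\rangle),\qquad\lambda=\operatorname{Var}\langle\mathbf a_t,\mathbf X\rangle.$$

We use two standard facts. Duncan's identity [21] states that $2\mathcal I_t=\int_0^1\mathbf E\lambda(u)\,du$. The finite-state filtering equation [22] states that $dq_i=c_i\,d\widetilde B_u$ for a Brownian motion $\widetilde B$. In addition $\mathbf E\lambda(u)\le1/u$, as seen by dividing the observation by $u$.

Set

$$\omega(q)=q+\sqrt{pq},\qquad\psi(q)=\int_0^q2\ln\big(1+\sqrt{x/p}\big)\,dx.$$

Then $\omega$ is concave and $\psi''=1/\omega$. Let $\sum'$ denote a sum over unrevealed coordinates, that is, those with $\mathcal E_{ti}\le\theta$. For these coordinates $0<q_i<1$, and

$$\lambda={\sum_i}'a_{ti}c_i\le\frac14{\sum_i}'a_{ti}^2\,\omega(q_i)+{\sum_i}'\frac{c_i^2}{\omega(q_i)}.$$

Put $A_t=\mathbf E\sum_i'a_{ti}^2\,\omega(q_i(0))$. By concavity, the first term on the right has expectation at most $A_t/4$ for every $u$. Itô's formula evaluates the integral of the second term. Since $\int_0^1\min\{1/u,x\}\,du\le1+\ln(1+x)$, we obtain

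$$2\mathcal I_t\le1+\ln(1+A_t/4)+2\,\mathbf E{\sum_i}'\big[\psi(q_i(1))-\psi(q_i(0))\big].$$

By convexity, revealing other coordinates can only increase $\mathbf E\psi(q_i)$. Summing over $t$ and applying Jensen's inequality gives

$$\mathcal I\le\frac m2\left[1+\ln\Big(1+\frac1{4m}\sum_tA_t\Big)\right]+\sum_i\mathbf E\psi(q_i^*).\tag{8}$$

**The energy term.** Let $q_{ti}$ be the posterior just before measurement $t$. First,

$$\mathbf E\sum_t{\sum_i}'a_{ti}^2q_{ti}=\mathbf E\sum_t{\sum_i}'a_{ti}^2X_i\le k\theta.$$

For each $i$, summing over the times with $0<\mathcal E_{ti}\le\theta$ gives

$$\sum_ta_{ti}^2\mathcal E_{ti}^{1/2}\le\min\{\mathcal E_i,\theta\}^{3/2},\qquad\sum_ta_{ti}^2\mathcal E_{ti}^{-1/2}\le2\sqrt\theta.$$

By Cauchy–Schwarz, again replacing $q_{ti}$ by $X_i$ under the expectation,

$$\mathbf E\sum_t{\sum_i}'a_{ti}^2\sqrt{q_{ti}}\le\big(\theta^{3/2}M(\theta)\big)^{1/2}\big(2k\sqrt\theta\big)^{1/2}.$$

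Since $pM(\theta)\le k$, we conclude that $\sum_tA_t\le(1+\sqrt2)k\theta$. The logarithm in (8) is therefore at most $\ln(1+\kappa\theta)$.

**The potential term.** We have

$$\psi(q)\le q\psi'(q)=q\ln(q/p)+\phi(q),\qquad\phi(q)=2q\ln\big(1+\sqrt{p/q}\big).$$

The function $\phi$ is the perspective of a concave function, so it is concave. It is nonnegative on $[0,\infty)$, hence nondecreasing. Also $\phi(q)\le2\sqrt{pq}$.

Let $U=\{i:\mathcal E_i>\theta\text{ or }\hat X_i=1\}$. Then $\mathbf E|U|\le M(\theta)+2k$, and Cauchy–Schwarz gives

$$\mathbf E\sum_{i\in U}\phi(q_i^*)\le2\sqrt{pk\,\mathbf E|U|}\le2\sqrt3\,k.$$

The observer knows whether $i\in U$ before $X_i$ is revealed. Hence

$$\mathbf E\sum_{i\notin U}q_i^*=\mathbf E\sum_{i\notin U}X_i\le\epsilon k.$$

By Jensen's inequality and $\epsilon\le(1+L)^{-2}$,

$$\mathbf E\sum_{i\notin U}\phi(q_i^*)\le n\phi(\epsilon\alpha)\le\epsilon k\ln\frac4{\epsilon\alpha}\le k.$$

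Combining these bounds with (7) gives

$$\sum_i\mathbf E\psi(q_i^*)\le\mathcal I-k\ln(p/\alpha)+6k.$$

Substitute this into (8), cancel $\mathcal I$, and divide by $k$. ∎

### B. Proof of Lemma IV.1

**Schedule.** Let $B=\lceil K_0V^7/\eta\rceil$ for a large absolute constant $K_0$, and put $\bar m=B\mu$. Take $T=JV$ batches of $B$ blocks each. Batch $i$ performs stage $j$ in round $i+j-1$.

Each round uses $m_0$ sensors, where $m_0$ is an integer with

$$\frac{\bar m}{1+2/V}\le m_0\le\frac{\bar m}{1+1/V}.$$

Such an integer exists because $\bar m\ge3V$. There are fewer than $T+J$ rounds, so $m\le T\bar m=n/C$.

**Typical batches.** Consider the scheme run with exact answers. For each batch and stage $j$, we require the following.

1. There are at most $2\bar m\nu_j\le4m_0\nu_j$ queries.
2. Their total cost is at most $2\bar mw_j\le4m_0w_j$.
3. Given the earlier answers, the answer vector has probability at least $\exp\{-\bar m(\rho_{j-1}-\rho_j+1/J)\}$.

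The blocks are independent. By Chebyshev's inequality, each of the first two conditions fails with probability at most $1/B$.

The conditional self-information of one block's answers lies between $0$ and $-\ln P(X^b)$, so its variance is at most $\mu^2V^2$. The third condition therefore fails with probability at most $J^2V^2/B$. Over all batches and stages, the failure probability is at most $2V^7/B\le\eta/2$.

Fix a signal satisfying all the conditions. Fix also a round whose predecessors were decoded correctly. The network aborts if it ever finds that its planned queries violate condition 1 or 2.

Let $\mathcal T_j$ be the set of answer vectors satisfying condition 3 for the batch at stage $j$. If that stage is idle, take $\mathcal T_j$ to be a singleton. Since $I\le V$,

$$\sum_{i\le j}\ln|\mathcal T_i|\le\bar m(I-\rho_j+1)\le m_0(I-\rho_j+4).\tag{9}$$

**Sensors.** Give each query at stage $j$ the power

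$$P_j=K_1e^{2I}\gamma_j+W,\qquad K_1=48e^{28},\qquad W=K_2\ln(V/\eta),$$

where $K_2$ is a large absolute constant. Index the queries of the round by $q$. For each sensor use the row

$$\sqrt s\,\mathbf g=m_0^{-1/2}\sum_q\xi_q\sqrt{P_q}\,\mathbf a_q,$$

with fresh independent $\xi_q$ uniform on $[-1,1]$. The supports are disjoint, so $\|\mathbf g\|\le1$ when $s=4\sum_jw_jP_j$. This is the claimed SNR.

Decode the answers by least squares over $\prod_j\mathcal T_j$.

**Pairwise error.** Let $z$ be the true answer vector. For a competitor $z'$, put

$$r(z')=\frac1{m_0}\sum_qP_q(z_q-z'_q)^2.$$

Ball's theorem [20] states that hyperplane sections of the unit cube have volume at most $\sqrt2$. Thus any unit-norm combination $Z$ of the $\xi_q$ has density at most $1/\sqrt2$. For $t\ge0$, it follows that

$$\mathbf Ee^{-tZ^2}\le\int_0^1e^{-tu^2/2}\,du\le\int_0^1(1+tu^2/3)^{-3/2}\,du=(1+t/3)^{-1/2}.$$

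Two mean vectors at distance $d$ are confused with probability at most $e^{-d^2/8}$. Averaging over the $m_0$ independent rows gives

$$\Pr(z'\text{ fits at least as well as }z)\le\big(1+r(z')/24\big)^{-m_0/2}.\tag{10}$$

**Counting competitors.** Let $\vartheta(x)=\sum_{i\in\mathbb Z}e^{-xi^2}$. By the separation requirement, the sum of $e^{-x(z_q-z_q')^2}$ over the possible values of one query is at most $\vartheta(x)$. We use the elementary bounds

$$\ln\vartheta(x)\le2/x\quad(x>0),\qquad\vartheta(x)\le1+3e^{-x}\quad(x\ge1).$$

Fix $r\ge K_1$. Let $j$ be the first stage with $K_1e^{2(I-\rho_j)}>r$, or let $j=J+1$ if there is none. By (9), the stages before $j$ offer at most $e^{4m_0}(r/K_1)^{m_0/2}$ choices.

If $j\le J$, weight each choice for the remaining stages by $\exp\{m_0-\sum_qP_q(z_q-z_q')^2/r\}$, with the sum over their queries. This weight is at least $1$ whenever $r(z')\le r$. The number of such choices is therefore at most

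$$e^{m_0}\prod_{i\ge j}\vartheta(P_i/r)^{4m_0\nu_i}\le\exp\left\{m_0+\frac{8m_0r}{K_1e^{2I}}\sum_{i\ge j}\frac{\nu_i}{\gamma_i}\right\}\le e^{9m_0},$$

by (5) and the choice of $j$. In either case,

$$\#\{z':r(z')\le r\}\le e^{13m_0}(r/K_1)^{m_0/2}.\tag{11}$$

**Union bound.** We split the competitors into three ranges.

- For $1\le l\le3V$, the shell $2^{l-1}K_1<r(z')\le2^lK_1$ contributes at most $e^{13m_0}(48/K_1)^{m_0/2}=e^{-m_0}$, by (10) and (11).
- Beyond these shells, $r(z')>K_1e^{2I}$. There are at most $e^{m_0(I+4)}$ competitors by (9), so this range also contributes at most $e^{-m_0}$.
- If $r(z')\le K_1$, then (10) is at most $\exp\{-cW\|z-z'\|^2\}$, where $c=1/(48+2K_1)$. The round has at most $4m_0V$ queries, so this range contributes at most $\vartheta(cW)^{4m_0V}-1$.

There are at most $2V^2$ rounds. The total probability of a decoding error is therefore at most

$$2V^2\Big[(3V+1)e^{-m_0}+\exp\big(12m_0Ve^{-cW}\big)-1\Big].$$

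Since $B/(2V)\le m_0\le BV$, this is at most $\eta/2$ when $K_0$ and then $K_2$ are chosen large enough. ∎
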